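\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}

\title{Hidden convexity and sharp rounding bounds\\ in optimal design for correlated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that, for Markov errors, the non-convexity of the optimal design problem costs only a bounded number of observations. An approximate design is defined as a probability distribution on exact designs, so that optimal approximate designs solve a convex problem. We prove that in a model with $m$ parameters every approximate design with $n$ observations on average is dominated, in the Loewner ordering, by an exact design with at most $n+m(m+1)$ observations. This holds for all sample sizes, regression functions and triangular kernels, and more generally for the Fisher information of a Markov process. The number $m(m+1)$ cannot be improved by more than a factor $2$, and up to a logarithmic factor it is attained by a polynomial time algorithm. \\
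We also determine, for all $n\ge m$ and up to absolute constants, the largest possible loss of efficiency if no additional observations are allowed. It is $\min\{m^2/n,(m/n)^{1/2}\}$ for the $D$- and $A$-criterion and $\min\{m^2/n,(m/n)^{1/3}\}$ for the $E$-criterion. These rates differ from those for independent observations, and they are already attained for Brownian errors.
\end{abstract}

\section{Introduction}

Optimal design theory for independent observations rests on two facts. Approximate designs can be optimized by convex methods [see \cite{KW60}, \cite{P06}], and they can be rounded to exact designs at a small cost, which depends only on the number $m$ of parameters and the sample size $n$ [see \cite{PR92}]. For correlated observations the information is not a sum over the design points, and the problem is usually treated as intrinsically non-convex. Exact optimal designs have been found in a few models [see, for example, \cite{DKP08}, \cite{HS11}], while the general results are mostly asymptotic and concern a fixed smooth regression function [see \cite{SY66,SY68}, \cite{DPZ16}].

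For triangular kernels, that is, for Gauss--Markov errors, \cite{DKZ17} obtained efficient estimators by discretizing the best linear unbiased estimator (BLUE) of the continuous time model. The optimal weights are explicit, but the design points are found by a heuristic global search. \cite{PHM22} proposed a convex relaxation for general kernels, based on virtual noise. It bounds the performance of all exact designs, but comes without a guarantee that any exact design is close to the bound. In mixed-integer optimization, \cite{LGA24} described the convex hull of the inverses of the principal submatrices of a Gauss--Markov covariance matrix by network flows. Criteria which are additive along the design can therefore be optimized by dynamic programming [see also \cite{FL26}]. The usual criteria for several parameters are not additive, and the optimal flow is in general fractional. The missing part of the theory is thus the second fact: can the solution of a convex problem be realized by an experiment?

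In this paper we answer this question for all Markov models. First, every approximate design of size $n$ is dominated by an exact design with at most $n+m(m+1)$ points (Theorem \ref{thmmain}), and $m(m+1)/2$ additional points can be necessary (Theorem \ref{thmextra}). No smoothness is required, and the result applies to all criteria at once. Secondly, on a design space with $N$ points a dominating design with $O(m^2\log N)$ additional points can be computed in polynomial time (Theorem \ref{thmalg}). Third, we find the order of the worst loss of efficiency for every $m$ and $n$ (Theorem \ref{thmsharp}). For small $\delta$, the sample size which guarantees an efficiency of $1-\delta$ is of the following order.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
criterion & independent errors & Markov errors\\
 & (sufficient) & (necessary and sufficient)\\
\hline
$D$, $A$ & $m/\delta$ & $\min\{m^2/\delta,\ m/\delta^2\}$\\
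$E$ & $\min\{m^2/\delta,\ m/\delta^2\}$ & $\min\{m^2/\delta,\ m/\delta^3\}$\\
\hline
\end{tabular}
\end{center}
The middle column refers to designs with replications [see \cite{PR92}, \cite{ALSW21}, \cite{NST22}, \cite{LWZ24}].

The starting point is the sum over increments which appears in Section 3 of \cite{DKZ17}. It implies that two designs can be cut at a common point and recombined without loss of total information. In Section \ref{sec2} we state this property and introduce approximate designs. In Section \ref{sec3} we show that a few well chosen cuts turn an approximate design into an exact one. Section \ref{sec4} contains examples, which prove that the bounds are sharp. In Section \ref{sec5} we treat smooth error processes and show that the results fail for general kernels. Some technical proofs are given in the Appendix.

\section{Approximate designs in Markov models}\label{sec2}

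Consider the regression model
\begin{equation}\label{model}
Y_t=\theta^Tf(t)+\varepsilon_t,\qquad t\in\X\subset\R,
\end{equation}
where $\theta\in\R^m$ is unknown and the centered error process has covariance kernel $K$. An {\it exact design} is a finite, possibly empty, set $T=\{t_1<\dots<t_k\}\subset\X$. Its information matrix is $M(T)=\mathbf X^T\mathbf\Sigma^{-1}\mathbf X$, where $\mathbf X$ has the rows $f^T(t_i)$ and $\mathbf\Sigma=(K(t_i,t_j))_{i,j}$. If $M(T)$ is non-singular, its inverse is the covariance matrix of the BLUE. Inequalities between symmetric matrices refer to the Loewner ordering.

A kernel is {\it triangular} if $K(s,t)=u(s)v(t)$ for $s\le t$, where $u,v>0$ and $q=u/v$ is strictly increasing. In this case $\varepsilon_t/v(t)$ has uncorrelated increments, and with $h=f/v$ we obtain
\begin{equation}\label{tri}
M(T)=\frac{h(t_1)h^T(t_1)}{q(t_1)}+\sum_{i=2}^k\frac{[h(t_i)-h(t_{i-1})][h(t_i)-h(t_{i-1})]^T}{q(t_i)-q(t_{i-1})}.
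\end{equation}
We use only two properties of this formula. Adjoin to $\X$ a smallest element $\alpha$ and a largest element $\omega$. We speak of a {\it Markov model} if there are non-negative definite $m\times m$ matrices $J(s,t)$, defined for $s<t$ in $\X\cup\{\alpha,\omega\}$, such that
\begin{align}
M(T)&=J(\alpha,t_1)+J(t_1,t_2)+\dots+J(t_k,\omega),\label{add}\\
J(r,t)&\le J(r,s)+J(s,t)\qquad (r<s<t).\label{triangle}
\end{align}
Here $M(\emptyset)=J(\alpha,\omega)$. The matrix \eqref{tri} is of this form with $J(s,\omega)=0$. If we put $h(\alpha)=0$ and $q(\alpha)=0$, then \eqref{triangle} is the Cauchy--Schwarz inequality $(x+y)(x+y)^T/(a+b)\le xx^T/a+yy^T/b$.

\begin{remark}{\rm ~
\begin{itemize}
\item[(a)] \cite{DKZ17} always observe at both end points of an interval $[a,b]$. This is the case $\X=(a,b)$, $\alpha=a$, $\omega=b$. Up to an additive constant their design criterion is $\tr(GM^{-1}(T))$ with a fixed matrix $G$.
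\item[(b)] Let $Y$ be any Markov process with regular transition densities, not necessarily scalar or Gaussian, and fix the value of the parameter. Let $J(\alpha,t)$ be the Fisher information of $Y_t$, let $J(s,t)$ be the expected information of the transition from $s$ to $t$, and let $J(s,\omega)=0$. Then \eqref{add} is the chain rule, and \eqref{triangle} holds because deleting an observation cannot increase the information. Our results therefore include locally optimal designs for covariance parameters, diffusions and Markov chains.
\end{itemize}}
\end{remark}

For $s<t$ let $M_{s,t}(T)$ be the sum of the matrices $J$ over the consecutive pairs of $\{s\}\cup(T\cap(s,t))\cup\{t\}$. A set $S=\{s_1<\dots<s_r\}\subset\X$ defines the {\it blocks} $(s_j,s_{j+1})$, $j=0,\dots,r$, where $s_0=\alpha$ and $s_{r+1}=\omega$. By \eqref{add} and \eqref{triangle},
\begin{equation}\label{blocks}
M(T)\le M(T\cup S)=\sum_{j=0}^rM_{s_j,s_{j+1}}(T).
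\end{equation}
Suppose that two designs $U$ and $U'$ contain $S$, and that in each block one of them coincides with $T$ and the other one with $T'$. Then
\begin{equation}\label{exchange}
M(U)+M(U')=M(T\cup S)+M(T'\cup S)\ge M(T)+M(T').
\end{equation}

An {\it approximate design} $\xi$ is a probability distribution with finite support on the set of exact designs. Its size and its information matrix are
$$
|\xi|=\E_\xi|T|,\qquad M(\xi)=\E_\xi M(T).
$$
Let $x(s,t)$ be the probability that $s$ and $t$ are consecutive points of $T\cup\{\alpha,\omega\}$. Then $x$ is a unit flow from $\alpha$ to $\omega$, and
\begin{equation}\label{flow}
M(\xi)=\sum_{s<t}x(s,t)J(s,t),\qquad |\xi|=\sum_{s<t}x(s,t)-1 .
\end{equation}
Conversely, if $\X$ has $N$ points, every unit flow decomposes into at most $\binom{N+2}2$ paths and thus comes from an approximate design. For triangular kernels this is the description of \cite{LGA24}.

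A {\it criterion} is a concave increasing real function $\Phi$ on the non-negative definite matrices. The main examples are
$$
\Phi_D(M)=(\det M)^{1/m},\qquad \Phi_A(M)=m/\tr(M^{-1}),\qquad \Phi_E(M)=\lambda_{\min}(M),
$$
which vanish on singular matrices. Maximizing $\Phi(M(\xi))$ subject to $|\xi|\le n$ is a convex problem, and standard duality gives the following equivalence theorem.

\begin{theorem}\label{thmequiv}
Let $n>0$ and $|\xi^*|\le n$. Assume that $M(\xi^*)$ is non-singular and that the criterion $\Phi$ has the gradient $G$ at $M(\xi^*)$. Then $\xi^*$ is optimal among all approximate designs of size at most $n$ if and only if there exist a number $\lambda\ge0$ with $\lambda(n-|\xi^*|)=0$ and a real function $\psi$ on $\X\cup\{\alpha,\omega\}$ such that
\begin{equation}\label{equiv}
\tr(GJ(s,t))\le\lambda+\psi(t)-\psi(s)\qquad\text{for all } s<t,
\end{equation}
with equality whenever the flow of $\xi^*$ is positive on $(s,t)$.
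\end{theorem}

{\bf Proof of Theorem \ref{thmequiv}.} By concavity, $\xi^*$ is optimal if and only if it maximizes $\tr(GM(\xi))$ subject to $|\xi|\le n$. If \eqref{equiv} holds, then \eqref{flow} gives $\tr(GM(\xi))\le\lambda(n+1)+\psi(\omega)-\psi(\alpha)$, with equality for $\xi^*$.

Conversely, let $\xi^*$ be optimal. The function $F(r)=\sup\{\tr(GM(\xi)):|\xi|\le r\}$ is non-negative, increasing and concave on $[0,\infty)$. It is finite at $n$ and hence everywhere. If $\lambda\ge0$ is a supergradient at $n$, then $\tr(GM(\xi))-\lambda|\xi|\le F(n)-\lambda n$ for all $\xi$. Taking $\xi=\xi^*$ shows that $\lambda(n-|\xi^*|)=0$, and that each design in the support of $\xi^*$ is a longest path from $\alpha$ to $\omega$ for the arc lengths $\tr(GJ(s,t))-\lambda$. Let $\psi(t)$ be the supremum of the lengths of all paths from $\alpha$ to $t$. It is finite because $\psi(t)\le\psi(\omega)+\lambda$, and it satisfies \eqref{equiv} with equality along every longest path. \hfill$\Box$

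\section{Exact designs for finite sample size}\label{sec3}

An approximate design cannot be rounded point by point, because the information of an observation depends on its neighbours. We use \eqref{exchange} instead. Throughout this section the Markov model is arbitrary, and $V$ denotes the finite set of all points used by the approximate design $\xi$.

\subsection{One-parameter models}

The following lemma holds for every $m$ and shows that a random sample size is worth at most one observation if $|\xi|$ is an integer.

\begin{lemma}\label{lemequal}
If $k\ge|\xi|+1$ is an integer, there exists an approximate design $\xi'$ with $M(\xi')\ge M(\xi)$ which is supported on subsets of $V$ with at most $k$ points.
\end{lemma}

{\bf Proof of Lemma \ref{lemequal}.} We may approximate the weights of $\xi$ by rational weights without increasing the size. By compactness it is therefore sufficient to prove the following claim: a list of $L$ subsets of $V$ of total size at most $L(k-1)$ can be replaced by a list of $L$ subsets of size at most $k$ without decreasing the sum of the information matrices.

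We use induction on $L$. If the list contains a design $T$ with $|T|>k$, it also contains a design $T'$ with $|T'|\le k-1$. For $t\in T\cup T'$ let $U_t$ consist of the points of $T$ before $t$, the point $t$, and the points of $T'$ after $t$. Define $U'_t$ by interchanging $T$ and $T'$. Then $|U_t|\le k$ for the smallest $t$ and $|U_t|>k$ for the largest $t$, and $|U_t|$ increases by at most one if $t$ moves to the next point. Hence $|U_t|=k$ for some $t$. By \eqref{exchange} we may replace $T,T'$ by $U_t,U'_t$, which increases the total size by at most one. The designs other than $U_t$ now have total size at most $L(k-1)+1-k=(L-1)(k-1)$, and the induction hypothesis applies. \hfill$\Box$

\bigskip

For $m=1$ the best design in the support of $\xi'$ dominates $\xi$, so that $\lceil|\xi|\rceil+1$ points are sufficient. For $m>1$ this argument fails, because in general no matrix in a family dominates their average.

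\subsection{Multi-parameter models}

Let $d=m(m+1)/2$. We recombine a list of designs into two halves which both dominate the average. The topological argument follows the proof by \cite{Pi76} of the theorem of \cite{HR65}. It is essential that only $d$ cuts are made in the whole list, however long it is.

\begin{lemma}\label{lemhalf}
For any $T_1,\dots,T_{2L}\subset V$ there exist $U_1,\dots,U_L\subset V$ such that
$$
\sum_{i=1}^LM(U_i)\ge\frac12\sum_{i=1}^{2L}M(T_i),\qquad \sum_{i=1}^L|U_i|\le\frac12\sum_{i=1}^{2L}|T_i|+d .
$$
\end{lemma}

{\bf Proof of Lemma \ref{lemhalf}.} The set $V_i=T_{2i-1}\cup T_{2i}$ divides $(\alpha,\omega)$ into $|V_i|+1$ gaps. Number all these gaps by $1,\dots,\Lambda$, first those of $V_1$ from left to right, then those of $V_2$, and so on. Points of different sets $V_i$ are treated as different. For $\sigma\in\{-1,1\}^\Lambda$ define $U_i(\sigma)\subset V_i$ as follows. The point of $V_i$ between the gaps $l$ and $l+1$ belongs to $U_i(\sigma)$ if
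\begin{itemize}
\item $\sigma_l\ne\sigma_{l+1}$, or
\item $\sigma_l=\sigma_{l+1}=1$ and it belongs to $T_{2i-1}$, or
\item $\sigma_l=\sigma_{l+1}=-1$ and it belongs to $T_{2i}$.
\end{itemize}
An application of \eqref{exchange}, where $S$ is the set of sign changes, gives
\begin{equation}\label{pm}
M(U_i(\sigma))+M(U_i(-\sigma))\ge M(T_{2i-1})+M(T_{2i}).
\end{equation}

For a unit vector $z=(z_0,\dots,z_d)$ divide $[0,\Lambda]$ into consecutive intervals of lengths $\Lambda z_0^2,\dots,\Lambda z_d^2$, and let $g_z$ be equal to ${\rm sign}(z_r)$ on the interval with index $r$. This function has at most $d$ jumps, and $y_l(z)=\int_{l-1}^lg_z(t)\,dt$ is continuous and odd in $z$. Let $\sigma(z)$ be a vector of independent random signs with means $y_l(z)$, and put
$$
F(z)=\E\sum_{i=1}^LM(U_i(\sigma(z))).
$$
This is a continuous map from the $d$-dimensional sphere to the $d$-dimensional space of symmetric matrices. By the Borsuk--Ulam theorem there exists $z$ with $F(z)=F(-z)$. Since $\sigma(-z)$ has the distribution of $-\sigma(z)$, it follows from \eqref{pm} that $F(\pm z)\ge\frac12\sum_iM(T_i)$.

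Mark the point between the gaps $l$ and $l+1$ if $g_z$ has a jump in $(l-1,l+1)$. At most $2d$ points are marked in total. At an unmarked point the two adjacent signs are equal and non-random. Consequently the union $U_i^\pm$ of $U_i(\pm\sigma(z))$ and the marked points of $V_i$ is non-random, and \eqref{blocks} gives $\sum_iM(U_i^\pm)\ge F(\pm z)$. An unmarked point is counted as often in $|U_i^+|+|U_i^-|$ as in $|T_{2i-1}|+|T_{2i}|$. A marked point is counted twice in the first sum and at least once in the second. Thus $\sum_i(|U_i^+|+|U_i^-|)\le\sum_i|T_i|+2d$, and one of the two lists has the required size. \hfill$\Box$

\begin{theorem}\label{thmmain}
For every approximate design $\xi$ in a Markov model there exists an exact design $T\subset V$ such that
$$
M(T)\ge M(\xi)\qquad\text{and}\qquad |T|\le|\xi|+m(m+1).
$$
Moreover, if $|\xi|\le n$ and $n>0$, there exists an exact design $T$ with $|T|\le n$ and
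\begin{equation}\label{eff1}
M(T)\ge\Big(1-\frac{m(m+1)}n\Big)M(\xi).
\end{equation}
\end{theorem}

{\bf Proof of Theorem \ref{thmmain}.} If all weights of $\xi$ are multiples of $2^{-j}$, then $\xi$ is the uniform distribution on a list of $2^j$ designs. We apply Lemma \ref{lemhalf} $j$ times. The step from $2L$ to $L$ designs does not decrease the average information and increases the average size by at most $d/L$. The total increase is at most $d(1+\frac12+\frac14+\dots)=m(m+1)$. Arbitrary weights are limits of dyadic weights on the same support. As $V$ has finitely many subsets, one design $T$ is obtained along a subsequence, and the first assertion follows.

For $0\le c\le1$, the mixture $\xi_c$ of $\xi$ and the empty design with weights $c$ and $1-c$ satisfies
\begin{equation}\label{thin}
|\xi_c|=c|\xi|,\qquad M(\xi_c)\ge cM(\xi).
\end{equation}
If $n>m(m+1)$, we obtain \eqref{eff1} from the choice $c=1-m(m+1)/n$. Otherwise \eqref{eff1} is trivial. \hfill$\Box$

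\begin{remark}{\rm ~
\begin{itemize}
\item[(a)] Rounding one binary digit at a time is a device from discrepancy theory [see \cite{LSV86}]. \cite{SW85} proved a related theorem on dividing several measures on an interval in an arbitrary ratio.
\item[(b)] The mean of an integrable random vector lies in the convex hull of its values. Theorem \ref{thmmain} therefore applies to every random design with finite expected size and information. For example, let the errors in \eqref{model} be Gaussian with a triangular kernel, and let a bounded number of points be chosen sequentially, in any order, depending on the earlier responses. The log-likelihood has the Hessian $-M(T)$, so the Fisher information is $\E_\theta M(T)$. At each $\theta$, such a scheme gains at most $m(m+1)$ observations over fixed designs.
\end{itemize}}
\end{remark}

The Borsuk--Ulam theorem does not provide an efficient algorithm. A constructive version of Theorem \ref{thmmain} is available at the price of a logarithmic factor, as in the necklace splitting algorithms of \cite{AG21}.

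\begin{theorem}\label{thmalg}
Let $\X$ have $N$ points. From the matrices $J(s,t)$ and the flow of an approximate design $\xi$ one can compute an exact design $T$ with
$$
M(T)\ge M(\xi)\qquad\text{and}\qquad|T|\le|\xi|+m(m+1)(1+\log_2N).
$$
The number of arithmetic operations is polynomial in $N$ and $m$.
\end{theorem}

{\bf Proof of Theorem \ref{thmalg}.} We maintain a set $S$ and, for each block of $S$, a distribution on subsets of this block, called local designs. The union of $S$ and independently chosen local designs is an approximate design. By \eqref{blocks}, its size and information are affine functions of the local probabilities. We start with $S=\emptyset$ and a path decomposition of the flow. Let $L_j$ be the number of distinct local designs with positive probability in block $j$, and call the block undecided if $L_j\ge2$. One round consists of two steps.

(1) As long as $\sum_j(L_j-1)>d$, a homogeneous linear system yields a non-zero perturbation of the positive probabilities which has sum zero in each block and does not change the information. We choose its sign such that the size does not increase, and follow it until some probability vanishes. At the end of this step the undecided blocks carry at most $2d$ local designs in total.

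(2) We add to $S$ a median point of each of these local designs which is not empty, and use the marginal distributions in the new blocks. The size increases by at most $2d$, and by \eqref{blocks} the information does not decrease.

After step (2), every local design in an undecided block is empty or lies on one side of the median of the local design from which it was obtained. Hence it has at most $2^{-r}N$ points after $r$ rounds. After $\lfloor\log_2N\rfloor+1$ rounds no block is undecided, and the design is exact. The number of local designs is polynomially bounded throughout. \hfill$\Box$

\bigskip

In particular, we may maximize any criterion over the flows \eqref{flow} and round the solution. Up to the accuracy of the convex solver, the result is at least as good as the globally optimal $n$-point design.

\subsection{Models with many parameters}

The bound \eqref{eff1} is void for $n\le m(m+1)$. To obtain bounds which require only that $n/m$ is large, we cut the design space into $B$ blocks with small shares of the information and select one local design in each block. The difficulty is that the cuts themselves change the information, possibly by a large amount. We control this effect by an auxiliary $D$-optimal design problem.

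\begin{lemma}\label{lemblocks}
Let $M(\xi)$ be non-singular and let $B\ge1$ be an integer. There exists a random design $\tilde T\subset V$ which always has at most $|\xi|+5B$ points and satisfies
$$
M(\tilde T)=A_0+X_1+\dots+X_B.
$$
Here $A_0\ge0$ is non-random, $X_1,\dots,X_B\ge0$ are independent, and $\bar M=\E M(\tilde T)$ satisfies
$$
\bar M\ge M(\xi),\qquad\tr(\bar M^{-1}\E X_j)\le4m/B\quad(j=1,\dots,B).
$$
\end{lemma}

{\bf Proof of Lemma \ref{lemblocks}.} All designs in this proof use only points of $V$. Let $\xi'$ maximize $\log\det M(\zeta)$ on the compact convex set of approximate designs $\zeta$ with $M(\zeta)\ge M(\xi)$ and $|\zeta|\le|\xi|+B$, and put $H=M(\xi')$. The first order condition is $\tr(H^{-1}M(\zeta))\le m$ for all $\zeta$ in this set. If $M(\zeta)\ge M(\xi)$ and $|\zeta|\le|\xi|+b$ for some $b\ge B$, then the mixture $(B/b)\zeta+(1-B/b)\xi$ belongs to the set, and therefore
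\begin{equation}\label{trace}
\tr(H^{-1}M(\zeta))\le mb/B.
\end{equation}

Let $T$ have the distribution $\xi'$ and write $\bar V=V\cup\{\alpha,\omega\}$. For $s<t$ in $\bar V$ we apply Lemma \ref{lemequal} to $T\cap(s,t)$ in the Markov model with end points $s$ and $t$. This gives a random set $U_{s,t}\subset V\cap(s,t)$ such that
$$
|U_{s,t}|\le\E|T\cap(s,t)|+2,\qquad A_{s,t}:=\E M_{s,t}(U_{s,t})\ge\E M_{s,t}(T).
$$
Call $(s,t)$ heavy if $\tr(H^{-1}A_{s,t})>4m/B$. Put $s_0=\alpha$, and let $s_i$ be the smallest $t\in\bar V$ for which $(s_{i-1},t)$ is heavy, as long as such a point exists. We obtain points $s_1<\dots<s_r\le\omega$, and we claim that $r<B$.

To see this, let $r\ge1$ and let $\zeta$ be the distribution of the union of $\{s_1,\dots,s_r\}\cap V$, the sets $U_{s_{i-1},s_i}$ and $T\cap(s_r,\omega)$. Then $M(\zeta)\ge H\ge M(\xi)$ by \eqref{blocks}, and $|\zeta|\le|\xi|+B+3r$. Hence \eqref{trace} gives $4mr/B<m(B+3r)/B$, which proves the claim.

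Let $s_i^-$ be the predecessor of $s_i$ in $\bar V$, and let $S=\{s_1^-,s_1,\dots,s_r^-,s_r\}\cap V$. The blocks $(s_i^-,s_i)$ contain no point of $V$, and we put $A_0=\sum_iJ(s_i^-,s_i)$. There are at most $r+1\le B$ other blocks. They have the form $(s_{i-1},s_i^-)$ or $(s_r,\omega)$, so none of them is heavy. Let $\tilde T$ be the union of $S$ and independent copies of the sets $U_{s,t}$ for these blocks. The matrices $X_j$ are the corresponding terms $M_{s,t}(U_{s,t})$, supplemented by zeros. Then
$$
|\tilde T|\le 2r+|\xi'|+2(r+1)\le|\xi|+5B.
$$
Finally $\bar M\ge H$ by \eqref{blocks}, so that $\tr(\bar M^{-1}\E X_j)\le\tr(H^{-1}\E X_j)\le4m/B$. \hfill$\Box$

\bigskip

The next lemma is a lower bound of the type of the theorem of \cite{MSS15}, which was extended to matrices of arbitrary rank by \cite{C16} and \cite{B18}. A proof by their method is given in the Appendix.

\begin{lemma}\label{lemselect}
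Let $W=A_0+X_1+\dots+X_B$, where $A_0\ge0$ is non-random and $X_1,\dots,X_B\ge0$ are independent random matrices with finitely many values. Assume that $\bar M=\E W$ is non-singular and that $\tr(\bar M^{-1}\E X_j)\le\tau$ for all $j$, where $0<\tau<1/4$.
\begin{itemize}
\item[(a)] With positive probability $W\ge(1-2\sqrt\tau)\bar M$.
\item[(b)] If $G$ is positive definite, then with positive probability $W$ is non-singular and $\tr(GW^{-1})\le\tr(G\bar M^{-1})/(1-2\tau)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thmmany}
Let $n\ge m$, and let $\xi$ be an approximate design in a Markov model with $|\xi|\le n$ and non-singular information matrix.
\begin{itemize}
\item[(a)] There exists an exact design $T$ with $|T|\le n$ and
$$M(T)\ge\big(1-14(m/n)^{1/3}\big)M(\xi).$$
\item[(b)] For $\Phi\in\{\Phi_D,\Phi_A\}$ there exists an exact design $T$ with $|T|\le n$ and
$$\Phi(M(T))\ge\big(1-18(m/n)^{1/2}\big)\Phi(M(\xi)).$$
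\end{itemize}
\end{theorem}

{\bf Proof of Theorem \ref{thmmany}.} In each part we may assume that the factor on the right-hand side is positive. We apply Lemma \ref{lemblocks} to the design $\xi_c$ in \eqref{thin} with $c=1-5B/n$, and then Lemma \ref{lemselect} with $\tau=4m/B$. Every value of $\tilde T$ has at most $n$ points, and $\bar M\ge cM(\xi)$.

For (a) take $B=\lceil m^{1/3}n^{2/3}\rceil$. Then $5B/n\le10(m/n)^{1/3}<1$ and $2\sqrt\tau\le4(m/n)^{1/3}<1$, and the assertion follows. For (b) take $B=\lceil(mn)^{1/2}\rceil$. Then $5B/n\le10(m/n)^{1/2}<1$ and $2\tau\le8(m/n)^{1/2}<1/2$. For every positive definite $G$ we obtain a design with
$$
\big(1-18(m/n)^{1/2}\big)\tr(GM^{-1}(T))\le\tr(GM^{-1}(\xi)).
$$
The choice $G=I$ gives the result for $\Phi_A$. The choice $G=M(\xi)$ and the inequality between the geometric and the arithmetic mean give the result for $\Phi_D$. \hfill$\Box$

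\section{Some examples and lower bounds}\label{sec4}

In this section we consider model \eqref{model} with the Brownian kernel $K(s,t)=s\wedge t$. We begin with a model in which rounding costs nothing, and then construct models in which it costs as much as Section \ref{sec3} allows.

\subsection{Trigonometric regression}

\begin{example}{\rm
Let
$$
Y_t=\theta_0+\sum_{j=1}^p(\theta_{2j-1}\cos jt+\theta_{2j}\sin jt)+\varepsilon_t,\qquad t\in[a,a+2\pi],\ a>0.
$$
The information matrix for $\theta_1,\dots,\theta_{2p}$ is the sum over the increments in \eqref{tri}, so we put $J(\alpha,t)=J(s,\omega)=0$. We show that for every $n\ge4p+1$ the equidistant $n$-point design with spacing $\Delta=2\pi/(n-1)$ is $D$- and $A$-optimal among all approximate designs of size at most $n$.

The information matrix of this design is diagonal, with the same positive entry for $\cos jt$ and $\sin jt$. The same is true for the gradient $G$, say with entries $c_j>0$. Therefore
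$$
\tr(GJ(s,t))=\sum_{j=1}^p2jc_j\,g\big(j(t-s)/2\big),\qquad g(x)=\frac{\sin^2x}x=\int_0^1\sin(2xy)\,dy .
$$
The function $g$ is concave on $[0,\pi/2]$, satisfies $g(x)\le g(\pi/2)$ for $x\ge\pi/2$, and $g'(\pi/4)=(4\pi-8)/\pi^2>1/\pi$. Hence its tangent at $j\Delta/2\le\pi/4$ lies above $g$ on $[0,\infty)$, has a slope larger than $1/\pi$, and has an intercept in $[0,1]$. Summation gives $\tr(GJ(s,t))\le\lambda+\kappa(t-s)$ with $0\le\lambda\le2\pi\kappa$ and with equality for $t-s=\Delta$. Theorem \ref{thmequiv} now applies with $\psi(t)=\kappa t$, $\psi(\alpha)=\kappa a+\lambda$ and $\psi(\omega)=\kappa(a+2\pi)-\lambda$.}
\end{example}

\subsection{Least favourable models}

Suppose that $f$ consists of short and widely separated bursts of oscillation. Information comes from increments, so the first observation in each burst is lost. An approximate design avoids most of this loss by observing each burst either completely or not at all. The following lemma makes this precise; its proof can be found in the Appendix.

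\begin{lemma}\label{lemburst}
Let $v_1,\dots,v_R\in\R^m$ be unit vectors, let $\ell_1,\dots,\ell_R\ge2$ be integers (the lengths), and let $\eta>0$. There exists a continuous piecewise linear function $f$ on $\X=[1,2]$ with the following properties.
\begin{itemize}
\item[(a)] For all $w_j\in[0,\ell_j]$ there exists an approximate design $\xi$ with $|\xi|=\sum_jw_j$ and $M(\xi)\ge\sum_jw_jv_jv_j^T$.
\item[(b)] For every exact design $T$ there exist numbers $a_j\in[0,\ell_j]$ such that
\begin{equation}\label{burst}
M(T)\le\sum_ja_jv_jv_j^T+\eta I,\qquad\sum_ja_j+\sum_{j:\,a_j>0}\Big(1-\frac{a_j}{\ell_j}\Big)\le|T|.
\end{equation}
\end{itemize}
\end{lemma}

\begin{theorem}\label{thmextra}
For every $m$ there exist a regression model with Brownian errors and an approximate design $\xi$ such that every exact design with $M(T)\ge M(\xi)$ has at least $|\xi|+m(m+1)/2$ points.
\end{theorem}

{\bf Proof of Theorem \ref{thmextra}.} Choose $R=d$ unit vectors for which the matrices $v_jv_j^T$ are linearly independent. For a large integer $k$ put $\ell_j=k^2$, $w_j=k$ and $\eta=1/k$, so that $|\xi|=dk$. Suppose that $M(T)\ge M(\xi)$ and $|T|\le dk+d$. By \eqref{burst} the matrix $\sum_j(a_j-k)v_jv_j^T+\eta I$ is non-negative definite and has trace at most $d+m$. Linear independence gives $|a_j-k|\le c_m$ with a constant which does not depend on $k$, and the trace gives $\sum_ja_j\ge dk-m/k$. For large $k$ all $a_j$ are positive, and
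$$
|T|\ge dk-\frac mk+d\Big(1-\frac{k+c_m}{k^2}\Big)>dk+d-1 .
$$
As $|T|$ is an integer, the assertion follows. \hfill$\Box$

\bigskip

We now define the worst loss of efficiency by
$$
\mathcal L_\Phi(m,n)=\sup\Big\{1-\frac{\sup_{|T|\le n}\Phi(M(T))}{\Phi(M(\xi))}\Big\},
$$
where the outer supremum is taken over all Markov models with $m$ parameters and all approximate designs with $|\xi|\le n$ and non-singular information matrix.

\begin{theorem}\label{thmsharp}
There exists an absolute constant $c>0$ such that for all integers $n\ge m\ge1$
\begin{align*}
c\min\Big\{\frac{m^2}n,\Big(\frac mn\Big)^{1/2}\Big\}&\le\mathcal L_\Phi(m,n)\le18\min\Big\{\frac{m^2}n,\Big(\frac mn\Big)^{1/2}\Big\},\qquad\Phi\in\{\Phi_D,\Phi_A\},\\
c\min\Big\{\frac{m^2}n,\Big(\frac mn\Big)^{1/3}\Big\}&\le\mathcal L_{\Phi_E}(m,n)\le14\min\Big\{\frac{m^2}n,\Big(\frac mn\Big)^{1/3}\Big\}.
\end{align*}
The lower bounds remain valid if the supremum is restricted to regression models with Brownian errors on $[1,2]$.
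\end{theorem}

{\bf Proof of Theorem \ref{thmsharp}.} The upper bounds follow from \eqref{eff1} and Theorem \ref{thmmany}. For the lower bounds we use Lemma \ref{lemburst}. The three criteria are uniformly continuous on bounded sets of non-negative definite matrices. Since $\eta$ is arbitrarily small, we may therefore omit the term $\eta I$ in \eqref{burst}.

If $m=1$, take $R=1$, $\ell_1=2n$ and $w_1=n$. Then $|T|\le n$ implies $a_1\le2n(n-1)/(2n-1)$, and the loss is at least $1/(2n-1)$.

Now let $m\ge2$ and $p=\lfloor m/2\rfloor$, and fix an integer $k$ with $1\le k\le\min\{p,n/m\}$. Put $w=n/(mk)$ and $\ell=\lfloor w\rfloor+1$, so that $2\le\ell\le2w$. Choose a $k$-regular bipartite graph with vertex classes $\{1,\dots,p\}$ and $\{p+1,\dots,2p\}$. Let $e_1,\dots,e_m$ be the coordinate vectors. For each edge $ij$ we use two bursts,
$$
v_{ij}^+=\frac{e_i+e_j}{\sqrt2}\ \text{ of length }2\ell,\qquad v_{ij}^-=\frac{e_i-e_j}{\sqrt2}\ \text{ of length }\ell,
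$$
and give both the weight $w$. If $m$ is odd, we add the vector $v_0=e_m$ with length $\lfloor n/m\rfloor+1$ and weight $n/m$. Lemma \ref{lemburst}(a) yields an approximate design with $|\xi|=n$ and $M(\xi)\ge(n/m)I$.

Let $|T|\le n$, and let $a_{ij}^\pm$ and $a_0$ be the numbers in \eqref{burst}, where $a_0=0$ if $m$ is even. In both cases $a_0\le2n/3$. Let $Z$ be $m/n$ times the matrix $\sum a\,vv^T$ in \eqref{burst}. We have to show that $\Phi(Z)$ is bounded away from $1$. Note that $0\le Z\le4I$, that $Z_{ij}=m(a_{ij}^+-a_{ij}^-)/(2n)$ on the edges, and that all other off-diagonal entries vanish. Write $\tr Z=m(1-\gamma)$. By \eqref{burst} we have $\gamma\ge0$, and the second sum in the bound for $|T|$ is at most $n\gamma$.

If $\gamma>1/(54\ell)$, then all three criteria satisfy
\begin{equation}\label{case1}
\Phi(Z)\le\frac{\tr Z}m\le1-\frac{mk}{108\,n}.
\end{equation}
Assume now that $\gamma\le1/(54\ell)$. Let $\rho_{ij}^+$ be the distance of $a_{ij}^+$ from $\{0,2\ell\}$, and let $\rho_{ij}^-$ be the distance of $a_{ij}^-$ from $\{0,\ell\}$. By \eqref{burst} the sum of all these distances is at most $2\ell n\gamma$. The inequality $|a^+-a^-|\ge(a^++a^-)/3$ holds on $\{0,2\ell\}\times\{0,\ell\}$, and consequently
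$$
|a_{ij}^+-a_{ij}^-|\ge\tfrac13(a_{ij}^++a_{ij}^-)-\tfrac43(\rho_{ij}^++\rho_{ij}^-).
$$
Summation over the edges gives
\begin{equation}\label{offdiag}
\sum_{\rm edges}|Z_{ij}|\ge\frac m2\Big\{\frac13\Big(1-\gamma-\frac23\Big)-\frac83\ell\gamma\Big\}\ge\frac m2\Big(\frac19-3\ell\gamma\Big)\ge\frac m{36}.
\end{equation}
There are at most $mk/2$ edges, so the Cauchy--Schwarz inequality yields $\tr\{(Z-I)^2\}\ge m/(324k)$. Since $\log x\le x-1-(x-1)^2/32$ on $(0,4]$ and $\tr Z\le m$, we obtain
\begin{equation}\label{caseD}
\Phi_A(Z)\le\Phi_D(Z)\le\exp\Big(-\frac1{10368\,k}\Big).
\end{equation}
For the $E$-criterion we use the switching argument of \cite{BS71}. Let $x_1,\dots,x_p$ be independent symmetric random signs. For $p<j\le2p$, Khintchine's inequality gives
$$
\E\Big|\sum_{i\le p}Z_{ij}x_i\Big|\ge\Big(\frac13\sum_{i\le p}Z_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt{3k}}\sum_{i\le p}|Z_{ij}|.
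$$
Fix signs for which $\sum_j|\sum_iZ_{ij}x_i|$ is at least its mean. For $j>p$ choose $x_j\in\{-1,1\}$ such that $x_j\sum_{i\le p}Z_{ij}x_i\le0$. Then \eqref{offdiag} implies
\begin{equation}\label{caseE}
\Phi_E(Z)\le\frac{x^TZx}m\le1-\frac1{18\sqrt{3k}}.
\end{equation}

By \eqref{case1}, \eqref{caseD} and \eqref{caseE}, the loss is at least a constant multiple of $\min\{mk/n,1/k\}$ for $\Phi_D$ and $\Phi_A$, and of $\min\{mk/n,k^{-1/2}\}$ for $\Phi_E$. Take $k=\min\{p,\lfloor(n/m)^\kappa\rfloor\}$, with $\kappa=1/2$ in the first case and $\kappa=2/3$ in the second. Then each minimum equals $mk/n$, and $mk/n\ge\frac13\min\{m^2/n,(m/n)^{1-\kappa}\}$. \hfill$\Box$

\begin{remark}{\rm ~
\begin{itemize}
\item[(a)] The lower bounds are not caused by a lack of differentiability. For $y\in\R^m$, the quantity $(y^TM(T)y)^{1/2}$ is a seminorm of the function $g=y^Tf$, which is bounded by $(g^2(1)+\int_1^2\dot g^2(t)\,dt)^{1/2}$ uniformly in $T$. Polynomials are dense for this norm, so Theorem \ref{thmsharp} remains true for polynomial regression functions of unrestricted degree.
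\item[(b)] No other convex relaxation is substantially tighter. By Lemma \ref{lemequal}, a convex set which contains $M(T)$ for all $|T|\le n$ also contains, for every $\xi$ with $|\xi|\le n-1$, a matrix which dominates $M(\xi)$.
\end{itemize}}
\end{remark}

\section{Models without the Markov property}\label{sec5}

Theorem \ref{thmmain} extends to the smooth error processes studied by \cite{DPZ19}, even if no derivatives are observed. Let $\X=[a,b]$, and let $f$ and the Gaussian process $\varepsilon$ be $k-1$ times continuously differentiable, the latter in mean square. Assume that the state $(\varepsilon_t,\dot\varepsilon_t,\dots,\varepsilon_t^{(k-1)})$ is a Markov process, and that the states at finitely many distinct points have a non-singular joint covariance matrix. Examples are integrated Brownian motions (with $a>0$), continuous autoregressive processes of order $k$ and the Mat\'ern kernel with smoothness $k-1/2$. We define $M(T)$ and $M(\xi)$ as in Section \ref{sec2}, although \eqref{add} no longer holds.

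\begin{theorem}\label{thmsmooth}
Under these assumptions, for every approximate design $\xi$ and every $\eta>0$ there exists an exact design $T$ such that
$$
M(T)\ge M(\xi)-\eta I\qquad\text{and}\qquad|T|\le|\xi|+(2k-1)m(m+1).
$$
\end{theorem}

{\bf Proof.} We temporarily admit full points, at which $Y_t,\dots,Y_t^{(k-1)}$ are observed and which count as $k$ points. The information increases if a point is added or made full. Suppose that all points of $S$ are full. Then the conditional distribution of the observations in $(s_j,s_{j+1}]$, given the earlier observations, depends on the latter only through the observation at $s_j$. By the chain rule, the information is a sum over the blocks of $S$, and each term depends only on the part of the design in its block. Therefore \eqref{exchange} holds if the points of $S$ are taken to be full.

In the proof of Lemma \ref{lemhalf}, let the sign changes and the marked points be full, and let every other point keep the type which it has in the design from which it is taken. A marked point now contributes $2k$ to $|U_i^+|+|U_i^-|$ and at least $1$ to $|T_{2i-1}|+|T_{2i}|$. Thus the lemma holds with the additive term $(2k-1)d$. The proof of Theorem \ref{thmmain} then gives a design with full points which dominates $\xi$ and has the required size.

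Finally, replace each full point $t$ by $k$ distinct points close to $t$. The divided differences of order $j\le k-1$ at these points converge in mean square to $Y_t^{(j)}/j!$. As the limiting covariance matrix is non-singular, the information matrices converge as well. \hfill$\Box$

\bigskip

Some assumption on the kernel is necessary.

\begin{example}{\rm
Let $\X$ consist of $m$ uncorrelated groups of $n$ points, and let $f=e_i$ on group $i$. Within each group let the covariance matrix be $(1+L)I-(L/n)\mathbf 1\mathbf 1^T$, where $L>mn$. Then $r$ points of group $i$ give the information $r/(1+L-Lr/n)$ for $\theta_i$. This equals $n$ for $r=n$ and is smaller than $n/m$ for $r<n$. The approximate design which observes one randomly chosen group has size $n$ and information matrix $(n/m)I$. The only exact design which dominates it uses all $mn$ points.}
\end{example}

We do not know whether a number of additional points which is independent of $n$ is sufficient for fractional Brownian motion or for the remaining Mat\'ern kernels.

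\appendix
\section{Appendix: Remaining proofs}

\subsection{An auxiliary result}

A real polynomial $p$ in several variables is {\it real stable} if it has no zero at which all variables have positive imaginary part. A real point $z$ is {\it above the roots} of $p$ if $p(z')>0$ for all $z'\ge z$ (coordinatewise). At such points we put $\beta_p^i=\partial_ip/p$. We use the following facts from \cite{MSS15}.
\begin{itemize}
\item[(F1)] If $C_i\ge0$, then $\det(\sum_iz_iC_i)$ is real stable or identically zero. This property is preserved by the operators $1+\partial_j$ and by fixing a variable at a real value (Propositions 3.6 and 3.9, and Corollary 3.8 applied to $p(-z)$).
\item[(F2)] Above the roots of a real stable polynomial, $\beta_p^i$ is non-increasing and convex in each variable (Lemma 5.7).
\item[(F3)] Suppose that all convex combinations of finitely many monic univariate polynomials of equal degree have only real roots. Then, for each such combination, one of the polynomials has a largest root which does not exceed that of the combination (Lemmas 3.2 and 3.5).
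\end{itemize}
Part (2) of the next lemma is a multivariate form of the lower barrier argument of \cite{BSS12}.

\begin{lemma}\label{lemstable}
Let $p$ be real stable and $\tilde p=(1+\partial_j)p$.
\begin{enumerate}
\item If $z$ is above the roots of $p$, $\delta\ge0$ and $\delta\beta_p^j(z)<1$, then $z-\delta e_j$ is above the roots of $p$.
\item If $z$ is above the roots of $p$, it is above the roots of $\tilde p$. If in addition $\beta_p^j(z)\le\varphi$, where $0<\varphi<1$, then $w=z-(1-\varphi)e_j$ is above the roots of $\tilde p$, and $\beta_{\tilde p}^i(w)\le\beta_p^i(z)$ for all $i$.
\item If $z$ is above the roots of $\tilde p$, then $z+e_j$ is above the roots of $p$.
\end{enumerate}
\end{lemma}

{\bf Proof.} (1) Let $z'\ge z$. The polynomial $t\mapsto p(z'+te_j)$ has only negative real roots $-u_l$, and $\sum_l1/u_l=\beta_p^j(z')\le\beta_p^j(z)$ by (F2). Hence $u_l>\delta$ for all $l$, and $p(z'-\delta e_j)>0$.

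(2) The same representation shows that $\beta_p^j\ge0$, so $\tilde p=p(1+\beta_p^j)$ is positive above the roots of $p$. Put $\delta=1-\varphi$. By (1), $w$ is above the roots of $p$, and hence of $\tilde p$. The numbers $u_l$ for $z'=z$ satisfy $\delta\le1\le\varphi u_l$. Therefore $\beta_p^j(w)=\sum_l1/(u_l-\delta)\le\varphi/(1-\varphi)$, that is, $1+\beta_p^j(w)\le1/\delta$. Using $\partial_i\beta_p^j=\partial_j\beta_p^i\le0$ and the convexity in (F2), we obtain
$$
\beta_{\tilde p}^i(w)=\beta_p^i(w)+\frac{\partial_j\beta_p^i(w)}{1+\beta_p^j(w)}\le\beta_p^i(w)+\delta\,\partial_j\beta_p^i(w)\le\beta_p^i(z).
$$

(3) Let $z'\ge z$ and $g(t)=p(z'+te_j)$. Then $g+g'>0$ on $[0,\infty)$. Thus $g$ has only real roots and a positive leading coefficient, and $e^tg(t)$ has a positive derivative on $[0,\infty)$. Suppose that $g(1)\le0$. Then $g$ has exactly one root $\rho$ in $[0,\infty)$, this root is simple, $\rho\ge1$, and $g<0$ on $[0,\rho)$. As all other roots are negative, $g'/g\ge-1$ at the point $\rho-1$. This gives $(g+g')(\rho-1)\le0$, a contradiction. \hfill$\Box$

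\subsection{Proof of Lemma \ref{lemselect}}

After a congruence transformation we may assume that $\bar M=I$. For non-negative definite matrices $G$ and $C=(C_1,\dots,C_B)$ define
$$
p_{G,C}(x,z)=\det\Big(xG+A_0+\sum_{j=1}^Bz_jC_j\Big),\qquad Q_{G,C}=\prod_{j=1}^B(1+\partial_{z_j})\,p_{G,C},
$$
and $P_{G,C}(x)=Q_{G,C}(x,0)$. By the Cauchy--Binet formula these polynomials have non-negative coefficients. The polynomial $P_{G,C}$ is affine in each $C_j$. Hence $P_{G,A}=\E P_{G,X}$, where $X=(X_1,\dots,X_B)$, $A=(A_1,\dots,A_B)$ and $A_j=\E X_j$. Moreover, $P_{G,C}(0)$ does not depend on $G$, and $P'_{G,C}(0)$ is linear in $G$.

Let $0<\varphi<1$. Suppose that $H=x_0G+A_0+(1-\varphi)\sum_{j=1}^BA_j$ is positive definite and that $\tr(H^{-1}A_j)\le\varphi$ for $j=1,\dots,B$. Then $(x_0,1-\varphi,\dots,1-\varphi)$ is above the roots of $p_{G,A}$, and the logarithmic derivatives at this point are $\tr(H^{-1}G)$ and $\tr(H^{-1}A_j)$. Applying Lemma \ref{lemstable}(2) for $j=1,\dots,B$ shows that $(x_0,0)$ is above the roots of $Q_{G,A}$, and that
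\begin{equation}\label{barrier}
P_{G,A}>0\ \text{ on }[x_0,\infty),\qquad P'_{G,A}(x_0)\le\tr(H^{-1}G)\,P_{G,A}(x_0).
\end{equation}

(a) Take $G=I$, $\varphi=\sqrt\tau$ and $x_0=2\sqrt\tau-1$. Then $H\ge\sqrt\tau I$, and \eqref{barrier} holds. Every polynomial $P_{I,C}$ is monic of degree $m$ and has only real roots by (F1). By (F3) we can replace $A_1,\dots,A_B$, one at a time, by possible values of $X_1,\dots,X_B$ without increasing the largest root. This gives a possible value $C$ of $X$ such that $P_{I,C}>0$ on $[x_0,\infty)$.

The point $(1,0)$ is above the roots of $p_{I,C}$, and hence of $Q_{I,C}$. Since $P'_{I,C}/P_{I,C}$ is bounded on $[x_0,1]$, finitely many applications of Lemma \ref{lemstable}(1) in the variable $x$ show that $(x_0,0)$ is above the roots of $Q_{I,C}$. By Lemma \ref{lemstable}(3), the point $(x_0,1,\dots,1)$ is above the roots of $p_{I,C}$. Thus $W=A_0+\sum_jC_j$ satisfies $\det(xI+W)>0$ for all $x\ge x_0$, which implies $W\ge(1-2\sqrt\tau)I$.

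(b) Take $x_0=0$ and $\varphi=2\tau$. Then $H\ge(1-2\tau)I\ge I/2$, and \eqref{barrier} gives $P_{G,A}(0)>0$ and $P'_{G,A}(0)\le\kappa P_{G,A}(0)$, where $\kappa=\tr G/(1-2\tau)$. Both sides are expectations of non-negative random variables. As in \cite{LWZ24}, it follows that some possible value $C$ of $X$ satisfies
$$
P_{G,C}(0)>0,\qquad P'_{G,C}(0)\le\kappa P_{G,C}(0).
$$
Let $W=A_0+\sum_jC_j$, and let $\Gamma=gg^T$ for a vector $g$. The polynomial $Q_{\Gamma,C}$ has non-negative coefficients and a positive constant term, so the origin is above its roots. If $\delta\ge0$ and $\delta P'_{\Gamma,C}(0)<P_{G,C}(0)$, then parts (1) and (3) of Lemma \ref{lemstable} show that $\det(W+xgg^T)>0$ for all $x\ge-\delta$. Hence $W$ is non-singular and $\delta\,g^TW^{-1}g<1$. Consequently
$$
g^TW^{-1}g\le P'_{\Gamma,C}(0)/P_{G,C}(0).
$$
Writing $G$ as a sum of matrices of rank one and adding these inequalities gives $\tr(GW^{-1})\le\kappa$. \hfill$\Box$

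\subsection{Proof of Lemma \ref{lemburst}}

It is sufficient to construct $f$ on an interval $[c,2c]$, because the function $c^{-1/2}f(ct)$ on $[1,2]$ yields the same information matrices. Let $L=2R^3/\eta$. Choose $c\ge L$ so large that $[c,2c]$ contains closed intervals $I_1,\dots,I_R$ of lengths $\ell_1-1,\dots,\ell_R-1$ at mutual distances of at least $2L$. Let $g_j$ be the continuous function which vanishes to the left of $I_j$, has the slopes $1,-1,1,\dots$ on the consecutive unit subintervals of $I_j$, and is constant to the right of $I_j$. Then $0\le g_j\le1$, and we define
$$
f(t)=\sum_{j=1}^R\Big(\frac{\ell_j}{\ell_j-1}\Big)^{1/2}g_j(t)\,v_j .
$$

(a) The $\ell_j$ end points of the unit subintervals of $I_j$ give $\ell_j-1$ increments with total information $\ell_jv_jv_j^T$. We include this group of points with probability $w_j/\ell_j$, independently for $j=1,\dots,R$.

(b) Divide $[c,2c]$ into $R$ zones at the midpoints between neighbouring intervals $I_j$. Only $g_j$ varies in the zone which contains $I_j$. The consecutive pairs $s<t$ of $T$ inside this zone therefore contribute $a_jv_jv_j^T$, where
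$$
a_j=\frac{\ell_j}{\ell_j-1}\sum\frac{(g_j(t)-g_j(s))^2}{t-s}.
$$
The sum is at most $\int\dot g_j^2(t)\,dt=\ell_j-1$, so that $a_j\le\ell_j$. Each of its terms is at most $1$, because $|g_j(t)-g_j(s)|\le\min\{1,t-s\}$. If $a_j>0$, the zone thus contains at least $1+a_j(\ell_j-1)/\ell_j$ points of $T$. This proves the second inequality in \eqref{burst}.

The remaining terms of \eqref{tri} are the first term and at most $R-1$ increments between different zones. For such an increment either $f(s)=f(t)$ or $t-s\ge L$. Since $f$ and its increments have norm at most $\sqrt2R$, these terms add up to at most $(2R^3/L)I=\eta I$. \hfill$\Box$

\end{document}
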